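# How Fast Does Pooling Learn for Intersecting Groups?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender serving $G$ overlapping groups can avoid fitting $2^G$ intersections by pooling data at the group level. Ling and Ziani (2026) propose two such heuristics, Group–Item UCB and Inner–Outer UCB, and observe that they can do well when intersections inherit their groups' preferences. We ask which kind of inheritance makes pooling correct, and how fast it then learns. First, Group–Item UCB has sublinear regret under exactly one inheritance rule: an intersection must value each item at the *maximum* of its groups' values. Averaging gives linear regret. Second, even under the maximum rule, pooling is slow. With one item per round and $G\ge3$, the worst-case regret of both heuristics is
$$T^{\,1-1/(\lceil G/2\rceil+3)}$$
up to logarithmic factors, for fixed $G$ and catalog size. Average regret can remain inverse-polynomial for $G^{2G}$ rounds on instances with at most $G$ intersections. Third, changing only the index gives regret $\tilde O(\sqrt{GnKT})$ for $n$ items and slates of size $K$.

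## 1 Introduction

When users belong to several groups at once, a platform can run one learner per intersection. This is safe, but its regret bound grows with the number of intersections. Ling and Ziani (2026) propose an alternative. Each (group, item) pair keeps an upper confidence bound (UCB). The most optimistic pairs among the user's groups are served, and only these winners are updated. They exhibit an instance with linear regret, report good results when intersections inherit group preferences, and leave open when pooling has any guarantee.

The difficulty is that a pair's data depend on which users it wins, which in turn depends on the other pairs' data. One might expect that, once preferences are structured enough for this selection bias to vanish in the limit, the usual $\sqrt T$ rate returns. We show that it does not. An overvalued pair can shield a second pair from the users who would correct it. The second can then shield a third for much longer, and so on.

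**Summary of contributions.**

- Section 4 proves that the maximum is the only inheritance rule under which Group–Item UCB always has sublinear regret (Theorem 3). For $K\ge2$, Inner–Outer UCB fails even under this rule (Proposition 4).
- Section 5 gives our main result, the exact regret exponent under the maximum rule at $K=1$ (Theorem 5). It is $4/5$ for three or four groups, $5/6$ for five or six, and tends to $1$.
- Section 6 introduces a descending index with regret $\tilde O(\sqrt{GnKT})$ under the maximum rule, and a welfare guarantee on every instance (Theorem 6).

## 2 Related Work

**Multi-Group Online Learning:** Blum and Lykouris (2020) and Acharya et al. (2024) use sleeping experts to compete with each group's best fixed rule. Nguyen and Mehta (2024) obtain related guarantees from bandit feedback by importance weighting. Our upper bounds compete with each intersection's best slate. Kleinberg et al. (2010) analyze UCB for sleeping arms whose reward laws do not depend on which other arms are awake, an assumption that pooling violates. Closest is Ling and Ziani (2026). Theorem 3 builds on the sampling-bias argument in their counterexample.

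**Winner-Only Learning:** Auctions in which only the highest bidder is tested appear in Baum (1999). Oesterheld et al. (2023) prove that such an auction asymptotically earns any reward that some bidder can guarantee. The benchmark in Theorem 6 is of this kind.

**Slow Averaging and Windowed Indices:** Step size $1/N$ is known to make Q-learning exponentially slow (Even-Dar and Mansour, 2003; Jin et al., 2018). There, estimates are trained on other estimates. Here each estimate averages real rewards, and the delay comes from selection. Our repair borrows the minimum over windowed confidence bounds from rotting bandits (Seznec et al., 2020).

**Maximum Models:** Weston et al. (2013) score an item by the maximum over a user's interests. Under our maximum rule with $K=1$, an optimal policy is a priority list of groups. Running EXP4 (Auer et al., 2002) over all such lists gives $\tilde O(\sqrt{GnT})$ regret in exponential time. Theorem 6 attains this rate with a deterministic index policy and covers all $K$.

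## 3 Model

We use the model of Ling and Ziani, with rewards scaled to $[0,1]$.

**Users and Items.** There are $G\ge1$ base groups, possibly empty, and a universal group $0$. An *intersection* $\iota\subseteq\{0,\dots,G\}$ is a user's exact set of groups; we consider those of positive probability. In rounds $t=0,\dots,T-1$, intersections $\iota_t$ arrive i.i.d. The platform sees $\iota_t$, serves a slate $S_t$ of $K$ out of $n>K$ items, and observes the rewards of these items only. Item $j$ has mean $\mu_{\iota,j}$ in intersection $\iota$. The welfare $W_t$ is the sum of the observed rewards. Throughout,
$$m=G+1,\qquad M=mn,\qquad d=\lceil G/2\rceil=\lfloor m/2\rfloor,\qquad L=\ln(2MT)\ge2 .$$

**Inheritance.** An *inheritance rule* assigns to each nonempty set $P$ of base groups a function $F_P:[0,1]^P\to[0,1]$ with $F_P(c,\dots,c)=c$. An instance *follows* the rule if every user is in some base group and
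$$\mu_{P\cup\{0\},j}=F_P\big((\theta_{k,j})_{k\in P}\big)$$
for some group values $\theta_{k,j}\in[0,1]$. Before clipping, Ling and Ziani's Goodreads environment follows the averaging rule.

A *max instance* is one with $\mu_{\iota,j}=\max_{k\in\iota}\theta_{k,j}$, where we also allow baseline values $\theta_{0,j}\in[0,1]$. Instances following the maximum rule are max instances.

### 3.1 Recommendation Policies

A pair $a=(k,j)$ is *awake* if $k\in\iota_t$. If it has $N$ observations with mean $\hat v$ at the start of round $t$, its index is
$$I_a(t)=\hat v+\beta_t/\sqrt N,\qquad \beta_t=\sqrt{2\ln\max\{2,t+1\}},$$
or $+\infty$ if $N=0$. Note that $1\le\beta_t^2\le2L$. Ties follow any fixed priority order.

- **Group–Item UCB** gives each item a *score*, the largest index of its awake pairs, and serves the $K$ highest-scoring items. For each served item, the pair attaining the score *wins*. Only that pair records the reward.
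- **Inner–Outer UCB** lets each awake group propose its $K$ highest-index items. It serves and updates the proposal with the highest average index.

The two coincide at $K=1$. Both are *monotone*: for fixed indices, a winner remains a winner if other groups are put to sleep.

### 3.2 Benchmarks and Metrics

Let $R_\iota(T)$ be the expected regret on arrivals of $\iota$ against its best slate, and let $R(T)=\sum_\iota R_\iota(T)$. Equivalently, $R(T)=TB_{\rm int}-\mathbb E\sum_tW_t$, where $B_{\rm int}$ is the per-round welfare of serving every intersection optimally.

The group regret $R_k(T)$ is the expected regret on arrivals of group $k$ against its best fixed slate. We have $R_k\le\sum_{\iota\ni k}R_\iota\le R$. The first inequality is an equality when one slate is optimal for all intersections in the group.

## 4 The Structure That Pooling Requires

We start with two facts about Group–Item UCB.

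**Lemma 1 (Optimism).** *Suppose that in every round, given the history and that $a$ wins, its reward has mean at least $\theta$. Then $\mathbb E\,\#\{t:I_a(t)<\theta\}\le1$.*

*Proof.* By Azuma–Hoeffding and a union bound over the count $N\le t$, the probability in round $t$ is at most $t(t+1)^{-4}$. Sum over $t$. ∎

On a max instance, call a round *clean* if $I_{k,j}(t)\ge\theta_{k,j}$ for all pairs. At most $M$ rounds are unclean in expectation. In a clean round, every item $j$ has score at least $\mu_{\iota_t,j}$.

The next lemma says that a pair can keep a high index while receiving low rewards only if it has collected high rewards to pay for them.

**Lemma 2 (Ledger).** *On any instance, for every pair $a=(k,j)$, $z\in[0,1]$ and $\delta\in(0,1]$,*
$$\mathbb E\sum_{t:\ a\text{ wins},\ I_a(t)\ge z}(z-\delta-\mu_{\iota_t,j})_+\ \le\ \frac{2L}{\delta}+\mathbb E\sum_{t:\ a\text{ wins}}(\mu_{\iota_t,j}+\delta-z)_+ .$$

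We call the terms on the left *losses* and those in the right-hand sum *credits*.

*Proof.* Let $Y_s$ be the pair's $s$-th reward and $\mu_s$ its mean given that user's intersection. Put $Z=\sup_{N\ge0}\sum_{s\le N}(Y_s-\mu_s-\delta/2)$. Hoeffding's lemma and Ville's inequality give $\Pr(Z\ge u)\le e^{-4\delta u}$, so $\mathbb EZ\le1/(4\delta)$.

Consider the last win at index at least $z$, and let $N$ be the number of earlier wins. Since $\sqrt{2LN}\le\delta N/2+L/\delta$,
$$Nz\le\sum_{s\le N}Y_s+\sqrt{2LN}\le\sum_{s\le N}(\mu_s+\delta)+Z+L/\delta .$$
Split $\sum_{s\le N}(z-\delta-\mu_s)$ into positive and negative parts. The last win adds a loss of at most $1$, and $1+1/(4\delta)+L/\delta\le2L/\delta$. ∎

**Theorem 3 (Only the maximum).** *Fix $G$ and $1\le K<n$. Group–Item UCB has $R(T)=o(T)$ on every instance following a rule $F$ if and only if every $F_P$ is the maximum.*

*Proof.* Sufficiency is proved in Appendix A.1. For necessity, suppose $f=F_P(u)$ differs from $\bar u=\max_ku_k$. Let $c=(f+\bar u)/2$ and $\Delta=|f-\bar u|/2$.

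Item $x$ has group values $u$. One other item is worth $c$ to everyone, $K-1$ items are worth $1$, and the rest are worth $0$. Rewards are deterministic. The population consists of *overlap* users, whose base groups are $P$, and for each $k\in P$, *pure* users whose only base group is $k$. Each pure type is six times as frequent as the overlap.

*Case $f>\bar u$.* The $K$ items worth $c$ or $1$ always score at least $c$, so a pair $(k,x)$ wins only at index at least $c$. Let $w$ be its expected number of wins on pure users. By monotonicity, whenever it would win an overlap user, it would also win some pure type. Its expected number of overlap wins is therefore at most $w/6$. Lemma 2 with $z=c$ and $\delta=\Delta/2$ gives
$$\frac\Delta2\,w\le\frac{4L}\Delta+\frac{3\Delta}2\cdot\frac w6,$$
so $w\le16L/\Delta^2$. Thus $x$ is served $O(\log T)$ times in expectation. Every overlap user who does not receive it loses at least $\Delta$.

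*Case $f<\bar u$.* Choose $k$ with $u_k=\bar u$. By monotonicity, given the history and that $(k,x)$ wins, its reward has mean at least $(6\bar u+f)/7\ge c+\Delta/2$. By Lemma 1, its index is at least $c+\Delta/2$ in all but one round in expectation.

If an overlap user does not receive $x$ in such a round, some pair for an item worth at most $c$ wins at index at least $c+\Delta/2$. That pair has count at most $8L/\Delta^2$, so this happens $O(\log T)$ times. All other overlap users in such rounds receive $x$ and lose at least $\Delta$. ∎

For averaging we are in the second case. The group with the smallest $u_k$ then has one slate that is optimal for all its members, so its *group* regret is linear too.

**Proposition 4 (Whole slates).** *For $G\ge2$ and $2\le K<n$, Inner–Outer UCB has $R(T)\ge T/6$ on some max instance.*

*Proof.* Two groups value three items at $(1,0,\frac12)$ and $(0,1,\frac12)$. Another $K-2$ items are worth $1$ to everyone, and the rest are worth $0$. The two pure types and the overlap each have mass $1/3$. Their optimal slates are unique and distinct, and any suboptimal slate loses at least $1/2$. By monotonicity, in every round the overlap would receive the same slate as one of the pure types. ∎

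## 5 The Speed of Pooling

We now fix the one rule under which pooling is correct, and determine its rate.

**Theorem 5 (Exact exponent).** *Let $K=1$ and $Q=2^{15}d^4n^2L$. Both heuristics satisfy the following.*

*(a) On every max instance, $R(T)\le(2m)^{17}\,T\,(nL/T)^{1/(d+3)}$.*

*(b) If $G\ge3$ and $T\ge Q^{4d+6}$, then on some max instance some group $k$ has*
$$R(T)\ge R_k(T)\ge Q^{-(3d+5)}\,T^{1-1/(d+3)}.$$

*(c) If $G\ge3$ and $T\le G^{2G}$, then on some max instance $R(T)\ge T/(4Q^6)$.*

*The instances in (b) and (c) have deterministic rewards and at most $G$ intersections.*

The proofs are in Appendices A.2 and A.3.

For fixed $G$ and $n$ we have $Q=O(\log T)$. Parts (a) and (b) therefore match up to logarithms, both for $R$ and for the largest group regret.

In the range of (c), $Q$ is polynomial in $G$ and $n$. So pooling can need more than $G^{2G}$ rounds to reach an inverse-polynomial average regret. On the same instances, intersection-fitting has regret $\tilde O(\sqrt{GnT}+Gn)$ by Ling and Ziani's bound, and needs only polynomially many rounds.

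**Where the exponent comes from.** Informally, the hard instance has $d$ pairs whose usual rewards are spaced $\gamma$ apart. One rare type of user, with frequency about $\gamma$, would reveal that all of them are overvalued. But only the highest pair sees these users.

Their effect on its mean is about $\gamma^2$, which is hidden by the confidence bonus for $\gamma^{-4}$ rounds. The pair has by then stored so many good rewards that falling to the next pair's index takes $\gamma^{-5}$ rounds. The next pair spends that time storing good rewards of its own, so it lasts $\gamma^{-6}$ rounds. The last pair is exposed near round $T=\gamma^{-(d+3)}$, and it then serves a worthless item to about $\gamma T$ rare users.

Each stage uses two groups: one is overvalued, and the other supplies its good rewards. Part (a) shows that no arrangement of overlaps can use groups more economically.

## 6 Pooling with a Descending Index

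The delay arises because old rewards offset new evidence. We remove this effect while keeping the serving rule and the winner-only updates.

> **Algorithm 1: Descending Group–Item UCB**
>
> **Initialize:** $I_a=1$ and $N_a=0$ for every pair.
>
> **For** each round $t=0,\dots,T-1$:
> 1. **Serve:** Choose the slate and the winners as in Group–Item UCB, using the indices $I_a$.
> 2. **Update (winners only):** For each winner $a$, record its reward and increment $N_a$. For every $w\in\{1,2,4,\dots\}$ dividing $N_a$, set
> $$I_a\leftarrow\min\Big\{I_a,\ (\text{mean of its last }w\text{ rewards})+\sqrt{L/w}\Big\}.$$

Each pair needs $O(\log T)$ running sums. For an arbitrary instance, define
$$\underline\mu_{k,j}=\min_{\iota\ni k}\mu_{\iota,j},\qquad B_{\rm floor}=\mathbb E_\iota\max_{|S|=K}\sum_{j\in S}\max_{k\in\iota}\underline\mu_{k,j}.$$

**Theorem 6 (Descending index).** *On every instance, Algorithm 1 satisfies*
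$$\mathbb E\sum_tW_t\ge TB_{\rm floor}-46\sqrt{MKTL}.$$
*If all means are within $\zeta\ge0$ of those of a max instance, then $R(T)\le2K\zeta T+46\sqrt{MKTL}$.*

The proof is in Appendix A.4.

For $K=1$ and $T\ge Gn$, this is optimal on max instances up to $O(\sqrt L)$. Auer et al. (2002, Theorem 5.1 and its proof) give a prior on $n$-armed Bernoulli bandits that forces regret $\Omega(\sqrt{ns})$ in $s\ge n$ rounds. Take $G$ disjoint, equally frequent groups, and draw their values independently from this prior with $s=\lfloor T/G\rfloor$. Each group arrives at least $s$ times with probability at least $1/2$, so every policy has regret $\Omega(\sqrt{GnT})$.

## 7 Discussion and Conclusion

The pooling heuristics have two separate weaknesses. Every inheritance rule other than the maximum can cause permanent errors. Under the maximum rule, the errors of Group–Item UCB are temporary, but running means can make them last super-exponentially long. A change of index removes the second weakness.

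**Limitations.** The exact exponent is proved for $K=1$ and $G\ge3$. For larger slates we prove only the weaker upper bound of Appendix A.1. Our lower bounds are worst-case, and the instances in Theorem 5 depend on the horizon. They do not conflict with good performance on a particular dataset, and we report no experiments. Algorithm 1 uses the horizon, and its analysis uses i.i.d. arrivals.

**Future work.** It remains to find the exact exponent for $K\ge2$, and to decide whether a winner-only policy can match Theorem 6 under adversarial arrivals.

## A Omitted Proofs

We use throughout that $\iota_t$ is independent of the indices at the start of round $t$.

### A.1 Proof of Theorem 3: Sufficiency

We show that $R(T)=O(T^{1-1/(2M)}\log T)$ on every max instance, with a constant depending only on $G$ and $n$.

Let $\Theta$ be the set of the at most $M$ values $\theta_{k,j}$. It contains every $\mu_{\iota,j}$. Let $\nu_{\iota,j}$ be the larger of $\mu_{\iota,j}$ and the $K$-th largest mean in $\iota$. Call $\iota$ *common* if its mass is at least $\epsilon=T^{-1/(2M)}$. For $z\in\Theta$, define
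$$X(z)=\mathbb E\sum_{t:\ \iota_t\text{ common}}\ \sum_{j\in S_t}\mathbf 1\{\text{score of }j\ge z\ge\nu_{\iota_t,j}\}\,(z-\mu_{\iota_t,j}).$$

In a clean round, match each served item $j$ outside an optimal slate to an omitted item $j^*$ of that slate. The score of $j$ is at least that of $j^*$, so the indicator holds for $z=\mu_{\iota_t,j^*}$. Hence
$$R(T)\le KM+2^G\epsilon KT+\sum_{z\in\Theta}X(z).$$

Suppose the wins of $a=(k,j)$ can contribute to $X(z)$. Then some common $\iota\ni k$ has $\nu_{\iota,j}\le z$. For $z'>z$ in $\Theta$, let $\tau_a(z')=\mathbb E\,\#\{t:I_a(t)\ge z'\}$.

When $I_a(t)\ge z'$, a user from $\iota$ receives either $j$ or $K$ other items, at scores at least $z'$. In the first case $j$ adds at least $z'-z$ to $X(z')$. In the second case the worst served item does. Thus
$$\epsilon(z'-z)\tau_a(z')\le X(z').$$
In a clean round, $a$ wins a user with mean $z'$ only if $I_a(t)\ge z'$. Therefore
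$$\mathbb E\sum_{t:\ a\text{ wins}}(\mu_{\iota_t,j}-z)_+\le M+\epsilon^{-1}\sum_{z'>z}X(z').$$

Sum Lemma 2 over these pairs with $\delta=T^{-1/2}$. There are $KT$ wins in total, so
$$X(z)\le2(ML+K)\sqrt T+M^2+\frac M\epsilon\sum_{z'>z}X(z').$$
Induction from the largest value gives $\sum_zX(z)=O(\epsilon^{-(M-1)}\sqrt T\log T)$, which proves the claim. ∎

### A.2 Proof of Theorem 5(a): Upper Bound

Fix $\epsilon\in(0,1]$ and put $\delta=\epsilon^2/(8m^2)$. Write
$$h_k=\max_j\theta_{k,j},\qquad h(\iota)=\max_{k\in\iota}h_k=\max_j\mu_{\iota,j},\qquad J_k(t)=\max_jI_{k,j}(t).$$
Group $k$ *wins* if one of its pairs does. Let $\mu_t$ be the mean of the item served in round $t$. In a clean round the winning index is at least $h(\iota_t)$.

**Step 1: Levels.** Sort the $m$ numbers $h_k$ in decreasing order, and cut wherever consecutive ones differ by at least $2\delta$. Number the resulting *levels* $1,2,\dots$ from the top. Let $z_i$ and $\bar z_i$ be the smallest and largest values in level $i$. For $s<i$, put $\Delta_{si}=z_s-\bar z_i\ge2\delta$. Gaps inside levels are below $2\delta$, so
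$$\bar z_i+\delta-z_i\le2m\delta,\qquad \bar z_s+\delta-z_i\le m\Delta_{si}.$$

Let $\ell(k)$ and $\ell(\iota)$ be the levels of $h_k$ and $h(\iota)$. Note that $\ell(\iota)\le\ell(k)$ whenever $k\in\iota$. Define
$$q_{k,i}=\Pr(k\in\iota,\ \ell(\iota)=i),\qquad f_{k,i}=\sum_{s\ge i}q_{k,s},\qquad \tau_{k,i}=\mathbb E\,\#\{t:J_k(t)\ge z_i\},$$
$$X_{k,i}=\mathbb E\sum_{t:\ k\text{ wins},\ J_k(t)\ge z_i}(z_i-\delta-\mu_t)_+ .$$

Apply Lemma 2 at $z=z_i$ to the $n$ pairs of group $k$. Users with $\ell(\iota)>i$ give no credit. The expected number of clean rounds in which $k$ wins a level-$s$ user is at most $q_{k,s}\tau_{k,s}$. Each unclean round gives credit at most $2$. With $\Lambda=2nL/\delta+2M\le17m^2nL\epsilon^{-2}$, we obtain
$$X_{k,i}\le\Lambda+2m\delta\,\tau_{k,i}+m\sum_{s<i}q_{k,s}\,\Delta_{si}\,\tau_{k,s}.\tag{1}$$

**Step 2: Pruning.** Call a set $\mathcal W$ of intersections with $\ell(\iota)>i$ *$i$-dense* if every group $k$ that occurs in it satisfies
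$$\Pr(\iota\in\mathcal W,\ k\in\iota)\ge\epsilon,\qquad \mathbb E\big[\mathbf 1\{\iota\in\mathcal W,\ k\in\iota\}(z_i-h(\iota))\big]\ge\epsilon^2 .$$
Unions of $i$-dense sets are $i$-dense, so there is a largest one, $\mathcal W_i$, possibly empty. It is also $s$-dense for $s<i$, so $\mathcal W_i\subseteq\mathcal W_s$. For every $k$, let $\Psi_{k,i}$ be the expectation above with $\mathcal W=\mathcal W_i$. Call $k$ *exposed at $i$* if it occurs in $\mathcal W_i$. This implies $\ell(k)>i$.

To construct $\mathcal W_s$, start from all intersections with $\ell(\iota)>s$. While some group violates a condition, delete all remaining intersections containing it. No member of $\mathcal W_s$ is ever deleted, and there are at most $m$ deletions. Each deletion removes mass at most $\max\{\epsilon,\epsilon^2/\Delta_{si}\}$ from $\{\ell(\iota)\ge i\}$. Hence, for all $k$ and $s<i$,
$$\Delta_{si}f_{k,i}\le\Psi_{k,s}+m\epsilon\max\{\Delta_{si},\epsilon\}.\tag{2}$$

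**Step 3: A recursion over levels.** Put $D_i=\max_k\Psi_{k,i}\tau_{k,i}$. Whenever $J_k(t)\ge z_i$, a user of group $k$ from $\mathcal W_i$ is won at index at least $z_i$ by *some* group exposed at $i$. That group's loss is at least $(z_i-h(\iota_t))/2$, because $z_i-h(\iota_t)\ge2\delta$. Thus
$$D_i\le2\sum_{k\text{ exposed at }i}X_{k,i}.$$

Let $k$ be exposed at $i$. Then $\tau_{k,i}\le D_i/\epsilon^2$, so the middle terms of (1) contribute at most $4m^2\delta D_i/\epsilon^2=D_i/2$ to this bound.

For $s<i$, the inclusion $\mathcal W_i\subseteq\mathcal W_s$ gives $\Psi_{k,s}\ge\epsilon\max\{\Delta_{si},\epsilon\}$. By (2),
$$\Delta_{si}(f_{k,i}+\epsilon)\le(m+2)\Psi_{k,s}\le2m\Psi_{k,s}.$$
Substituting in (1) yields
$$D_i\le4m\Lambda+8m^2\sum_{s<i}\ \sum_{k:\ \ell(k)\ge i}\frac{q_{k,s}}{f_{k,i}+\epsilon}\,D_s.\tag{3}$$

**Step 4: Regret.** In a clean round with a level-$i$ user, the winning index is at least $z_i$, and the regret is at most $2m\delta+(z_i-\delta-\mu_t)_+$. Call $(k,i)$ *heavy* if $q_{k,i}\ge2m\epsilon$. Splitting rounds by winning group and user level,
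$$R(T)\le M+2m\delta T+2m^3\epsilon T+\sum_{(k,i)\text{ heavy}}X_{k,i}.$$

A heavy $(k,i)$ has $\ell(k)\ge i$. In (1), the middle term and the terms with $\Delta_{si}\le\epsilon$ total at most $2m\epsilon T$. If $\Delta_{si}>\epsilon$, then (2) gives
$$\Psi_{k,s}\ge\Delta_{si}(f_{k,i}-m\epsilon)\ge\Delta_{si}(f_{k,i}+\epsilon)/3.$$
Consequently,
$$R(T)\le M+m^2\Lambda+5m^3\epsilon T+3m\sum_i\sum_{s<i}\ \sum_{k:\ \ell(k)\ge i}\frac{q_{k,s}}{f_{k,i}+\epsilon}\,D_s.\tag{4}$$

**Step 5: Each factor $1/\epsilon$ costs two groups.** Substituting (3) repeatedly into (4) gives a sum over *chains*. A chain consists of levels $i_0<\dots<i_e$ and groups $k_1,\dots,k_e$ with $\ell(k_u)\ge i_u$. We claim that every chain satisfies
$$\prod_{u=1}^e\frac{q_{k_u,i_{u-1}}}{f_{k_u,i_u}+\epsilon}\le m^m\epsilon^{-d}.\tag{5}$$

Let $\pi_k=\max\{q_{k,\ell(k)},\epsilon\}\in[\epsilon,1]$, and let $U$ be the set of groups in the chain. If $k$ occurs at steps $u<u'$, then $i_{u'-1}\ge i_u$, so $q_{k,i_{u'-1}}\le f_{k,i_u}$. The factors belonging to $k$ therefore telescope. Their last denominator is at least $\pi_k$. So their product is at most $q_{k,s(k)}/\pi_k$, where $s(k)=i_{u-1}$ for the first step $u$ using $k$.

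Every level-$s$ user belongs to a level-$s$ group. Hence some level-$s$ group $\kappa(s)$ has $m\pi_{\kappa(s)}\ge\Pr(\ell(\iota)=s)\ge q_{k,s}$. The levels $s(k)$ are distinct, so $U'=\{\kappa(s(k)):k\in U\}$ has the same size as $U$. The product in (5) is thus at most
$$m^m\,\frac{\prod_{k\in U'}\pi_k}{\prod_{k\in U}\pi_k}\le m^m\epsilon^{-|U\setminus U'|}.$$
The sets $U\setminus U'$ and $U'\setminus U$ are disjoint and of equal size. So $|U\setminus U'|\le\lfloor m/2\rfloor=d$, proving (5).

There are at most $(2m)^m$ chains, each with coefficient at most $4m\Lambda(8m^2)^m$. Therefore
$$R(T)\le5m^3\epsilon T+5m\Lambda(2m)^{4m}\epsilon^{-d}\le5m^3\epsilon T+(2m)^{7m}nL\,\epsilon^{-(d+2)} .$$
Take $\epsilon=(2m)^{14}(nL/T)^{1/(d+3)}$. If this exceeds $1$, the claim is trivial. Otherwise, since $m\le2(d+3)$, the last term is at most $\epsilon T$. Then $R(T)\le6m^3\epsilon T$, which gives (a). ∎

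### A.3 Proof of Theorem 5(b) and (c): Lower Bounds

**The instance.** Here $d\ge2$. Use $2d-1\le G$ base groups $A_1,\dots,A_d,C_1,\dots,C_{d-1}$. For a parameter $\gamma\le1/Q$, put
$$p=\gamma/Q^2,\qquad z_i=\tfrac12+(d+1-i)\gamma\quad(1\le i\le d).$$
Let $\omega\in\{0,z_d\}$. Rewards are deterministic, and only two items $x,y$ have nonzero values:

| Type | Base groups | Mass | Value of $x$ | Value of $y$ |
|---|---|---|---|---|
| $i<d$ | $A_i,\ C_i$ | $(1-p)/d$ | $z_i$ | $z_d$ |
| $d$ | $A_d$ | $(1-p)/d$ | $0$ | $z_d$ |
| rare | $C_1,\dots,C_{d-1}$ | $p$ | $1/2$ | $\omega$ |

This is a max instance: give $A_i$ the values of type $i$, every $C_i$ those of the rare type, and group $0$ zeros. Our choices of $\gamma$ will satisfy $pT\ge32$.

Name the pairs $a_0=(0,x)$, $a_i=(C_i,x)$ for $1\le i<d$, and $a_d=(0,y)$. The pair $(A_i,x)$ always has index above $z_i$, so users of type $i<d$ are won only at index above $z_i$.

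**Step 1: Controlling $a_0$.** Let $U_0=\#\{t:I_{a_0}(t)\ge z_{d-1}\}$ and $\tau_0=\mathbb EU_0$. The pair $a_0$ wins users of types $i<d$ only in these rounds.

All other pairs awake for type $d$ have empirical mean at most $z_d$. They can win at index at least $z_{d-1}$ only with count at most $2L/\gamma^2$, hence at most $6nL/\gamma^2$ times in total.

Apply Lemma 2 to $a_0$ with $z=z_{d-1}$ and $\delta=\gamma$. A type-$d$ win has loss at least $1/2$, and the expected credit is at most $d\gamma\tau_0$. Counting type-$d$ arrivals in the $U_0$ rounds gives
$$\frac{\tau_0}{2d}\le\frac{6nL}{\gamma^2}+\frac{4L}\gamma+2d\gamma\tau_0 .$$
Since $\gamma\le1/(8d^2)$, we get $\tau_0\le28dnL/\gamma^2$.

**Step 2: A typical event.** Let $\mathcal E$ be the event that:

- $U_0\le224dnL/\gamma^2$;
- for every $t\le T$, the first $t$ rounds contain at most $8pt$ rare users;
- for every $Q\le t\le T$, they contain at least $t/(4d)$ users of each type $i\le d$;
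- there are at least $pT/2$ rare users in total.

Each condition fails with probability at most $1/8$. This follows, respectively, from Markov's inequality, Doob's maximal inequality for the reverse martingale of sample means, Chernoff's bound with a union bound, and Chebyshev's inequality. So $\Pr(\mathcal E)\ge1/2$.

On $\mathcal E$, the mean of $a_0$ after $N$ wins is at most
$$z_d+d\gamma\min\{1,U_0/N\}\le z_d+15\sqrt{d^3nL/N}.$$
Every other pair awake for type $i$ sees only rewards at most $z_i$. So, with $\bar\beta=16\sqrt{d^3nL}$, every pair awake for type $i$ with count $N$ has index at most $z_i+\bar\beta/\sqrt N$.

**Step 3: Healthy pairs collect data.** Work on $\mathcal E$ in this step and the next. For $1\le i\le d$, let $N_i(t)$ be the count of $a_i$ at the start of round $t$. Let its *deficit* $e_i(t)$ be the sum of $z_i-Y$ over its recorded rewards $Y$. Only rare users add to the deficit. Each adds at most $1$, and at most $d\gamma$ if $i<d$.

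Call $a_i$ *healthy* at $t$ if $e_i(t)\le\frac12\sqrt{N_i(t)}$. Its index is then at least $z_i+1/(2\sqrt{N_i(t)})$. We claim:
$$\text{if }Q\le t\le T\text{ and }a_i\text{ is healthy in all rounds before }t,\text{ then }N_i(t)\ge t/Q.\tag{6}$$
Indeed, any pair that wins a type-$i$ user before round $t$ must do so with count at most $4\bar\beta^2N_i(t)$. At most $3n$ pairs are awake for that type, so $t/(4d)\le3n(4\bar\beta^2N_i(t)+1)$. This gives (6), because $t\ge Q\ge96dn\bar\beta^2$.

**Step 4: Each pair shields the next.** Put $t_i=\gamma^{-(i+4)}$. We claim that, for rounds $t<T$:

- $(H_i)$, for $1\le i\le d$: the pair $a_i$ is healthy whenever $t\le t_{i-1}$.
- $(S_i)$, for $1\le i<d$: we have $I_{a_i}(t)\ge z_i-\gamma/2$ whenever $t\le t_i$.

Since $8pQ<1$, all deficits vanish for $t\le Q$. Beyond that, we prove each $(H_i)$ by induction on $t$. By (6), it suffices to show $e_i(t)\le\frac12\sqrt{t/Q}$.

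For $(H_1)$, when $t\le\gamma^{-4}$,
$$e_1(t)\le8d\gamma pt\le8d\sqrt t/Q^2\le\tfrac12\sqrt{t/Q}.$$

Next, $(H_i)$ implies $(S_i)$. This is immediate for $t\le t_{i-1}$. For $t_{i-1}<t\le t_i$, applying (6) at round $\lfloor t_{i-1}\rfloor+1$ gives $N_i(t)\ge t_{i-1}/Q$. Hence
$$\frac{e_i(t)}{N_i(t)}\le\frac{8d\gamma p\,t_i\,Q}{t_{i-1}}=\frac{8d\gamma}Q\le\frac\gamma2 .$$

Finally, $(S_{i-1})$ implies $(H_i)$. Up to round $t_{i-1}$, winning a rare user requires index at least $z_i+\gamma/2$. The pair $a_i$ can reach this only with count at most $8L/\gamma^2$. By (6) and the induction on $t$, such wins lie within the first $9QL/\gamma^2$ rounds. Therefore
$$e_i(t)\le8p\min\{t,\ 9QL/\gamma^2\}\le24\sqrt{QLt}/Q^2\le\tfrac12\sqrt{t/Q}.$$

**Step 5: Proof of (c).** If $T<4Q^6$, use a single intersection in which the first item served is worth $0$ and another item is worth $1$.

Otherwise, take $\gamma=1/Q$ and $\omega=z_d$. Rare users then prefer $y$ to every other item by at least $\gamma$, and $pT\ge4Q^3$. Since $Q\ge G^4$, we have $T\le G^{2G}\le Q^{d+3}=t_{d-1}$.

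On $\mathcal E$, by $(S_{d-1})$, every rare user is won at index at least $z_d+\gamma/2$. The $d$ pairs for $y$ that are awake for rare users can do this at most $d(8LQ^2+1)\le Q^3$ times. So at least $pT/4$ rare users miss $y$, and
$$R(T)\ge\tfrac12\cdot\gamma\cdot pT/4=T/(8Q^4)\ge T/(4Q^6).$$

**Step 6: Proof of (b).** Take $\omega=0$, so that a rare user loses $1/2$ on any item other than $x$. Define $\gamma$ by
$$T=Q^{3d+3}\gamma^{-(d+3)}.$$
The assumption on $T$ gives $\gamma\le1/Q$.

We first show that the shields fall before the horizon. For $1\le i<d$, let $\tau_i=\mathbb E\,\#\{t:I_{a_i}(t)\ge z_i\}$. The pair $a_i$ wins type-$i$ users only in these rounds.

Apply Lemma 2 with $z=z_i$ and $\delta=p\gamma/2$ to all $dn$ pairs awake for rare users. Each rare arrival in a round counted by $\tau_i$ causes a loss of at least $\gamma$. Credits come only from wins of $a_0,\dots,a_i$ on types $1,\dots,i$. Each credit is at most $d\gamma$, and those of $a_i$ equal $\delta$. Thus
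$$p\gamma\,\tau_i\le\frac{2dnL}\delta+\delta\tau_i+d\gamma\sum_{l=0}^{i-1}\tau_l,$$
and so
$$\tau_i\le Q^5\gamma^{-4}+\frac{2dQ^2}\gamma\sum_{l=0}^{i-1}\tau_l .$$
Starting from Step 1, induction gives $\sum_{l=0}^{i}\tau_l\le Q^{3i+3}\gamma^{-(i+3)}$.

Let $V$ be the number of rare users served $x$ at index at least $z^*=z_d-\gamma/2=\frac12+\gamma/2$. Apply Lemma 2 to $a_0,\dots,a_{d-1}$ with $z=z^*$ and $\delta=\gamma/4$. This gives
$$\mathbb EV\le\frac{32dL}{\gamma^2}+4d\sum_{l=0}^{d-1}\tau_l\le5dQ^{3d}\gamma^{-(d+2)}\le\frac{pT}{32}.$$
So with probability at least $3/8$, both $\mathcal E$ and $V\le pT/4$ hold. On this event there are two cases.

- If $I_{a_d}(t)\ge z^*$ in every round, all rare users are won at index at least $z^*$. At least $pT/2-V\ge pT/4$ of them miss $x$.
- Otherwise $I_{a_d}(t)<z^*$ for some $t$. By $(H_d)$ we have $t>t_{d-1}$, so (6) gives $N_d(t)\ge t_{d-1}/Q$. Also $e_d(t)>\gamma N_d(t)/2$. Hence $a_d$ has served $y$ to at least $\gamma^{-(d+2)}/(2Q)$ rare users.

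In both cases at least $\gamma^{-(d+2)}/(2Q)$ rare users lose $1/2$. Item $x$ is optimal for both types in group $C_1$, so that group's regret is at least the rare type's. Therefore
$$R(T)\ge R_{C_1}(T)\ge\frac{3\,\gamma^{-(d+2)}}{32Q}\ge Q^{-(3d+5)}\,T^{1-1/(d+3)}.\qquad∎$$

### A.4 Proof of Theorem 6: Descending Index

Let $v_t$ be the expected sum of the $K$ highest scores for a fresh user, under the indices at the start of round $t$. Define $v_T$ from the final indices. Indices never increase, so $v_t$ is nonincreasing.

**Optimism.** Each pair has at most $2T$ possible aligned dyadic blocks of rewards. By Azuma–Hoeffding, a given block pushes the index of $(k,j)$ below $\underline\mu_{k,j}$ with probability at most $e^{-2L}$. So with probability at least $1-1/(2MT)$ this never happens. Hence $Tv_T\ge TB_{\rm floor}-1$.

**One pair in one phase.** Split time into the phases $\{0\},\{1\},\{2,3\},\{4,\dots,7\},\dots$, truncated at $T$. Suppose $a$ wins $N$ times in the phase starting at round $s$, with rewards $Y_t$. We claim that, summing over these wins,
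$$\sum\big(I_a(t)-Y_t\big)\le\frac12\sum\big(I_a(s)-I_a(t)\big)+10\sqrt{LN}.\tag{7}$$

Partition the wins greedily. While $r\ge3$ wins remain, take a block whose length $w$ is the largest power of two that divides the pair's current count and satisfies $3w\le r$. At most two wins are left over, and they contribute at most $2$ to the left side.

Each length $w$ occurs at most four times. It occurs at most once with $r\ge6w$, because afterwards the count stays divisible by $2w$ as long as $r\ge6w$. It occurs at most three times with $3w\le r<6w$. Since $w\le N/3$, the lengths satisfy $\sum\sqrt w\le8\sqrt N$.

Suppose the index falls by $\xi$ over a block of length $w$, including the update at its end. That update uses this block, so the block contributes at most $w\xi+\sqrt{Lw}$ to the left side of (7). At least $2w$ wins follow it in the phase. The fall $\xi$ therefore adds at least $2w\xi$ to $\sum(I_a(s)-I_a(t))$. Summing over blocks proves (7).

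**Summing.** The winners in round $t$ are awake pairs for $K$ distinct items. Their indices at time $t$ sum to $v_t$ in expectation. Their indices at time $s\le t$ sum to at most $v_s$ in expectation, because $\iota_t$ is independent of the indices at time $s$. Sum (7) over pairs and use Cauchy–Schwarz. For the phase $\mathcal T$ starting at $s$,
$$\sum_{t\in\mathcal T}(v_t-\mathbb EW_t)\le\frac12\sum_{t\in\mathcal T}(v_s-v_t)+10\sqrt{LMK|\mathcal T|}.$$

The first term on the right is zero for $s=0$. For $s\ge1$ it is at most $\frac s2(v_s-v_T)$. The preceding phase has at least $s/2$ rounds, so this is at most the sum of $v_t-v_T$ over that phase. Adding all phases and using $\sum\sqrt{|\mathcal T|}\le4.5\sqrt T$,
$$\sum_{t<T}(v_t-\mathbb EW_t)\le\sum_{t<T}(v_t-v_T)+45\sqrt{MKTL}.$$
Thus $\mathbb E\sum_tW_t\ge Tv_T-45\sqrt{MKTL}$, which proves the first claim.

Finally, suppose $|\mu_{\iota,j}-\max_{k\in\iota}\theta_{k,j}|\le\zeta$ everywhere. Then $\underline\mu_{k,j}\ge\theta_{k,j}-\zeta$, so $\max_{k\in\iota}\underline\mu_{k,j}\ge\mu_{\iota,j}-2\zeta$. Hence $B_{\rm floor}\ge B_{\rm int}-2K\zeta$, which proves the second claim. ∎
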